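# Polynomial Galerkin Methods Find the Spectral Gap of Log-Concave Data up to a Factor Two, and No Better

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin method estimates the spectrum of the Laplacian of a distribution by restricting it to a few test functions. In high dimension, its bias is hard to control without assumptions on the unknown eigenfunctions. We determine the worst-case bias of polynomial test functions over all log-concave distributions. At a degree that depends only on $\varepsilon$, the operator-norm error on the inverse Laplacian is at most $1+\varepsilon$ times the largest Poincaré constant of a two-dimensional marginal. Consequently, polynomially many samples give the spectral gap within a factor $2+\varepsilon$. The factor two cannot be improved, even at degree $c\log d$. The proof rests on a dimension-free rounding theorem for symmetric tensors.

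## 1 INTRODUCTION

The Laplacian of a distribution underlies spectral embeddings and generates its Langevin diffusion. Cabannes and Bach (2024) proposed to estimate it with the Galerkin method rather than with graphs. Their rate for the polynomial kernel assumes that the eigenfunctions are themselves polynomials. This leaves open what polynomial test functions can recover in high dimension when that assumption fails.

Log-concave distributions are a natural class on which to ask this question. Let $\mathsf K_s$ be the largest factor by which the Galerkin method of degree $s$ can overestimate the spectral gap, over all log-concave distributions in all dimensions. The finiteness of $\mathsf K_1$ is the conjecture of Kannan, Lovász and Simonovits (1995), now the KLS theorem (Bizeul, Klartag and Lehec, 2026). The value of $\mathsf K_1$ is not known. Since the method is consistent for each fixed distribution, one might expect $\mathsf K_s$ to tend to one. We prove instead that
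$$\lim_{s\to\infty}\mathsf K_s=2 .$$

Our contributions are as follows.

1. We bound the operator-norm bias at bounded degree by a two-dimensional quantity, with the optimal constant. No smoothness, curvature or eigenfunction assumption is needed.
2. We deduce that the empirical Galerkin method is a polynomial-time $(2+\varepsilon)$-approximation of the spectral gap.
3. We construct distributions on which it loses a factor $2-\varepsilon$ at every degree up to $c\log d$.
4. As a tool, we prove a dimension-free rounding theorem of de Finetti type for tensors with bounded flattenings.

## 2 SETUP

This section fixes the notation and introduces an example.

**Data.** We observe independent samples $(x_i)_{i\in[n]}$ of $X\sim\rho$, where $\rho$ has a log-concave density on $\mathbb R^d$ and $d\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for $L^2(\rho)$ and operator norms.

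**Goal.** The Laplacian $\mathcal L=\nabla^*\nabla$ is associated with the form $\mathbb E\langle\nabla f,\nabla g\rangle$ on $H^1(\rho)$. Polynomials are dense in this space because $\rho$ has an exponential moment. We want to approximate $\mathcal L^{-1}$, extended by zero on constants. Its norm is the Poincaré constant
$$C_P=\frac1{\lambda_1}=\sup_f\frac{\operatorname{Var}f}{\|\nabla f\|^2}.$$
The KLS theorem states that $C_P\le C\|\operatorname{Cov}\rho\|$ for a universal $C$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1).

Let $\mathcal P_s$ be the polynomials of degree at most $s$. We denote by $c_s$ the supremum above restricted to $\mathcal P_s$. We denote by $\pi_s$ its further restriction to polynomials that depend on only two linear forms. Thus
$$\|\operatorname{Cov}\rho\|\le\pi_s\le c_s\le C_P,\qquad \mathsf K_s=\sup_{d,\rho}C_P/c_s ,$$
and $\pi_s$ is at most the largest Poincaré constant of a planar marginal of $\rho$.

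**Running example.** The logistic law $\nu$ has density $e^{-U}$, with $U(x)=2\log(2\cosh(x/2))$. Its Poincaré constant is $4$ (Barthe et al., 2013). This value is nearly attained by functions supported arbitrarily far in the tails, which low-degree polynomials barely see.

## 3 GALERKIN METHOD

This section recalls the estimator and states our guarantees.

### 3.1 Algorithm

Let $(\phi_j)$ be a basis of $\mathcal P_s$, whose dimension is $p_s=\binom{d+s}{s}$. One may take $p_s$ generic sections of the kernel $(1+x^\top y)^s$. The algorithm of Cabannes and Bach (2024) forms
$$\hat L_{jk}=\frac1n\sum_{i\in[n]}\langle\nabla\phi_j(x_i),\nabla\phi_k(x_i)\rangle,\qquad \hat\Phi_{jk}=\frac1n\sum_{i\in[n]}\phi_j(x_i)\phi_k(x_i),$$
and solves the generalized eigenproblem $(\hat L,\hat\Phi)$. Let $\hat\lambda_1$ be its smallest non-zero eigenvalue.

With infinitely many samples, the method replaces $\mathcal L^{-1}$ by the operator $\mathcal L_s^{-1}$ defined by
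$$\langle h,\mathcal L_s^{-1}h\rangle=\sup_{f\in\mathcal P_s}\big(2\operatorname{Cov}(h,f)-\|\nabla f\|^2\big).$$
Its norm is $c_s$.

### 3.2 Statistical Efficiency

Our main result controls the bias. It is proven in Appendices A.1 to A.4.

**Theorem 1.** *For every $\varepsilon>0$ there is $s(\varepsilon)$ such that, for all $s\ge s(\varepsilon)$, all $d\ge2$ and all log-concave $\rho$ on $\mathbb R^d$,*
$$\|\mathcal L^{-1}-\mathcal L_s^{-1}\|\le(1+\varepsilon)\,\pi_s .$$
*Moreover, $\inf_{g\in\mathcal P_s}\|f-g\|^2\le(1+\varepsilon)\,\pi_s\|\nabla f\|^2$ for every $f\in H^1(\rho)$.*

In other words, a slow mode may be invisible to low-degree polynomials, but only if a mode that is nearly as slow is visible in a planar marginal.

The proof solves a chain of divergence equations in symmetric tensors, starting from an invisible slow mode. The chain can only end if its terms acquire non-negligible means. We bound these means by cumulant tensors acting on a few indices of a much longer symmetric tensor. The rounding theorem reduces that action to evaluations at single complex vectors, and a complex vector only involves a plane.

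Since $C_P\le c_s+\|\mathcal L^{-1}-\mathcal L_s^{-1}\|$, Theorem 1 yields the next result, whose empirical part is proven in Appendix A.5.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a degree $s$, depending only on $\varepsilon$, such that every log-concave $\rho$ satisfies $c_s\le C_P\le(2+\varepsilon)c_s$. Furthermore, for a universal $C$, if $n\ge C^sp_s^2/(\varepsilon^2\delta)$, then with probability at least $1-\delta$,*
$$(1-\varepsilon)\lambda_1\le\hat\lambda_1\le(2+\varepsilon)\lambda_1 .$$

For fixed $\varepsilon$ and $\delta$, the sample size and running time are polynomial in $d$.

## 4 THE LOGISTIC EXAMPLE

This section shows that the constants in both theorems are optimal.

**Theorem 3.** *There is a universal $c>0$ with the following property. For every $\varepsilon>0$ and all large enough $d$, some smooth log-concave density on $\mathbb R^d$ satisfies $C_P\ge(2-\varepsilon)c_s$ for all $s\le c\log d$.*

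For this density, $\|\mathcal L^{-1}-\mathcal L_s^{-1}\|\ge C_P-c_s\ge(1-\varepsilon)\pi_s$. Together, Theorems 2 and 3 give $\mathsf K_s\downarrow2$.

The construction, detailed in Appendix A.6, starts from independent logistic coordinates. Summing a tail mode over all coordinates gives an almost Gaussian variable with variance $4$ and energy close to $1$. We append a noisy copy of this variable as a new coordinate, which preserves log-concavity. The sum of the variable and its copy has variance about $16$ and energy about $2$, so $C_P$ is at least about $8$. Low-degree polynomials cannot detect the dependence, and see a product measure whose Poincaré constant is about $4$.

## 5 RELATED APPROACHES

### 5.1 Spectral Estimation and Polynomial Approximation

Pillaud-Vivien et al. (2020) estimate Poincaré constants with kernels. Bizeul and Klartag (2025) study learning under log-concave designs, given a rate of polynomial approximation. For strongly log-concave laws, Bizeul and Klartag (2026) prove the sharp dimension-free rate, which tends to zero with the degree. For general log-concave laws, there is no vanishing rate on $H^1$, even on the line. Theorem 1 gives the sharp bound that remains.

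### 5.2 The KLS Theorem

Besides the proof cited above, see Balasubramanian and Kasiviswanathan (2026) and Li and Zadik (2026). An example of Bizeul, reported in arXiv:2612.30976, gives $\mathsf K_1\ge5$. We use the KLS theorem only for crude a priori bounds.

Our chain of divergence equations follows the iteration of Song and Zhang, as presented by Bizeul, Klartag and Lehec (2026), which has roots in Fathi (2021) and Klartag (2023). Their tensors are only approximately symmetric, and the argument loses a constant factor per index. A sharp constant cannot afford this, so we keep exact symmetry. Li and Zadik (2026) give a related bound on negative Sobolev norms by cumulants. Appending a sum as a new coordinate is the suspension device of Bizeul, Klartag and Lehec.

### 5.3 De Finetti Theorems

General comparisons between symmetric tensors and product tensors need a number of indices that grows with the dimension (Christandl et al., 2007; Brandão and Harrow, 2013). Barak et al. (2014) obtain dimension-free rounding for special classes, such as polynomials of bounded Frobenius norm. Cumulants have unbounded Frobenius norm but bounded flattenings, which is the case treated by Proposition 6.

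## 6 CONCLUSION

On log-concave data, the polynomial Galerkin method escapes the curse of dimensionality at the price of exactly a factor two on the spectral gap. Going below two with $\mathcal P_s$ requires $d^{\Omega(\log d)}$ test functions. Whether test functions learned from polynomially many samples can do better is a question we leave open.

## References

- K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
- B. Barak, J. Kelner and D. Steurer. Rounding sum-of-squares relaxations. *STOC*, 2014.
- F. Barthe, C. Bianchini and A. Colesanti. Isoperimetry and stability of hyperplanes for product probability measures. *Ann. Mat. Pura Appl.*, 2013.
- P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- P. Bizeul and B. Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2026.
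- P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.
- V. Cabannes and F. Bach. The Galerkin method beats graph-based approaches for spectral algorithms. *AISTATS*, 2024.
- M. Christandl, R. König, G. Mitchison and R. Renner. One-and-a-half quantum de Finetti theorems. *Comm. Math. Phys.*, 2007.
- M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 2021.
- D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
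- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- S. Li and I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.
- L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi and G. Stoltz. Statistical estimation of the Poincaré constant and application to sampling multimodal distributions. *AISTATS*, 2020.
- *Presenting a simple proof of the KLS theorem via the moment map.* arXiv:2612.30976, 2026.

---

**Limitations.** The degree $s(\varepsilon)$ is not explicit, because Lemma 1 uses compactness. Theorem 3 concerns polynomial test functions, and is not a lower bound for all estimators.

## A Proofs

Besides the KLS theorem, we use the reverse Hölder inequality. For a polynomial $f$ of degree $j$ under a log-concave law,
$$\|f\|_{L^q}\le(Cq)^j\|f\|_{L^2}\qquad(q\ge2),\tag{1}$$
with $C$ universal (see Bizeul and Klartag, 2025, Proposition 2.3).

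A *flattening* of a tensor is the matrix obtained by splitting its indices, or *legs*, into two groups. It is *proper* if both groups are non-empty. The symbol $\operatorname{Sym}$ denotes averaging over permutations of indices.

### A.1 Cumulants

Let $M(\zeta)=\mathbb Ee^{\zeta\cdot X}$ and $\Lambda=\log M$. Define the symmetric Appell tensors $\Psi_j$ by
$$e^{\theta\cdot x}/M(\theta)=\sum_j\langle\Psi_j(x),\theta^{\otimes j}\rangle .$$
For a symmetric $l$-tensor $T$, put $\Psi_T=\langle\Psi_l,T\rangle\in\mathcal P_l$. Then $\nabla^{l-K}\Psi_T$ is the contraction of $T$ with $\Psi_K$. In particular,
$$\nabla^l\Psi_T=T,\qquad \mathbb E\nabla^i\Psi_T=0\quad(i<l).\tag{2}$$

**Lemma 1 (Zero-free ball).** *For every $r<1$ there are $s_0$ and $\delta>0$ such that every centered log-concave $\rho$ with $\pi_{s_0}\le1$ satisfies $\delta\le|M(\zeta)|\le1/\delta$ for all $\zeta\in\mathbb C^d$ with $|\zeta|\le2r$.*

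*Proof.* The value $M(\zeta)$ depends only on a planar marginal. Take centered log-concave laws $\mu_n$ on $\mathbb R^2$ with $c_n(\mu_n)\le1$. It suffices to find a subsequence whose Laplace transforms converge locally uniformly on $\{|\zeta|<2\}$ to a function without zeros.

The covariances are bounded. A subsequence therefore converges weakly, and in all moments, to a possibly degenerate log-concave law $\mu$. Let $M$ now denote its Laplace transform. Every polynomial satisfies
$$\operatorname{Var}_\mu f\le\mathbb E_\mu|\nabla f|^2.\tag{3}$$
The map $\zeta\mapsto(e^{\zeta\cdot x},\zeta e^{\zeta\cdot x})\in L^2(\mu)$ is holomorphic on the tube where $2\operatorname{Re}\zeta$ is interior to the domain of $M$. Near zero, its values lie in the closure of the pairs $(f,\nabla f)$ with $f$ polynomial. They thus do so on the whole tube, and (3) extends to linear combinations of these exponentials.

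Fix a unit vector $\theta$. The function $t\mapsto-\log\mu(\theta\cdot x>t)$ is convex. Let $a_*$ be its asymptotic slope. If $a_*$ is finite, then $M(a\theta)\to\infty$ as $a\uparrow a_*$. As in Gromov and Milman (1983), (3) gives $(1-a^2/4)M(a\theta)\le M(a\theta/2)^2$ for $0\le a<a_*$. Hence $a_*\ge2$.

Next, let $a<a'<2$ and $\theta_n\to\theta$. For a large fixed $t$, weak convergence gives $\mu_n(\theta_n\cdot x>t)\le e^{-a't}$ eventually. Also $\mu_n(\theta_n\cdot x>-2)\ge3/4$. By convexity of the logarithmic tails, $\mathbb E_{\mu_n}e^{a\theta_n\cdot x}$ is eventually bounded. This gives the locally uniform convergence.

Finally, suppose that $M(2\zeta)=0$ with $|\zeta|<1$. Choose a phase $\varphi$ such that $g=\operatorname{Im}e^{i\varphi+\zeta\cdot x}$ has mean zero. Then
$$\mathbb Eg^2=\tfrac12\mathbb E|e^{\zeta\cdot x}|^2,\qquad\mathbb E|\nabla g|^2=\tfrac12|\zeta|^2\,\mathbb E|e^{\zeta\cdot x}|^2,$$
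which contradicts (3). ∎

**Lemma 2 (Cumulant bounds).** *For every $r<1$ there are $s_0$ and $C$ such that, for every centered log-concave $\rho$ with $\pi_{s_0}\le1$:*

1. *$|\nabla^j\Lambda(\zeta)-\nabla^j\Lambda(0)|\le C^{j+1}j!$ for all $j\ge0$ and $|\zeta|\le2r$;*
2. *every proper flattening of $\nabla^j\Lambda(0)$ has operator norm at most $C^jj!$.*

*Proof.* By the KLS theorem, $C_P$ is bounded. Iterating the Poincaré inequality with (2) gives $\|\Psi_T\|\le C^j|T|$ for $j$-tensors $T$.

Apply Lemma 1 with a radius $r'\in(r,1)$. For $|\zeta|\le2r$, the function $e^{\zeta\cdot x}$ is bounded in $L^{r'/r}$. Hölder's inequality and (1) give $|\mathbb E[e^{\zeta\cdot X}\Psi_j]|\le C^{j+1}$. These tensors are the Taylor coefficients of $\theta\mapsto M(\zeta+\theta)/M(\theta)$, whose constant term has modulus at least $\delta$.

Series with symmetric coefficients $a_j$ form a Banach algebra for the norm $\sum_j t^j|a_j|$. Dividing by the constant term and taking the logarithm, with $t$ small, proves the first claim for $j\ge1$. The case $j=0$ follows by integrating the gradient.

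For the second claim, let $G_{ij}=\mathbb E[\Psi_i\otimes\Psi_j]$ and $F_{ij}=\nabla^{i+j}\Lambda(0)/(i!\,j!)$. Expanding $M(\theta+\eta)/(M(\theta)M(\eta))$ in two ways gives
$$1+\sum_{i,j\ge1}\langle G_{ij},\theta^{\otimes i}\otimes\eta^{\otimes j}\rangle=\exp\Big(\sum_{i,j\ge1}\langle F_{ij},\theta^{\otimes i}\otimes\eta^{\otimes j}\rangle\Big).\tag{4}$$
As an operator from $j$-tensors to $i$-tensors, $G_{ij}$ has norm at most $C^{i+j}$. Take the logarithm again, this time using operator norms. ∎

### A.2 Dimension-Free Rounding

The notation of this subsection is local. All spaces are finite-dimensional complex Hilbert spaces. We write $S_n\subset W^{\otimes n}$ for the symmetric tensors, and call the $n$ factors *slots*.

An *interaction* is a linear map $F:\mathcal I\otimes W^{\otimes p}\to\mathcal O\otimes W^{\otimes q}$ that is symmetric in its $p$ input legs and in its $q$ output legs. The spaces $\mathcal I$ and $\mathcal O$ are tensor products with $r$ factors in total, called *external* legs. The order of $F$ is $p+q+r$. With $m$ spectator slots, $F$ induces
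$$F_m=\operatorname{Sym}\circ(F\otimes I):\mathcal I\otimes S_{p+m}\to\mathcal O\otimes S_{q+m},\qquad\nu_m(F)=\|F_m\|.$$
The norm $\nu_m(F)$ is non-increasing in $m$, and $(F^*)_m=(F_m)^*$.

Let $F[\xi^u,\eta^v]$ be $F$ with $u$ input legs contracted against $\xi$ and $v$ output legs against $\eta$. Fix $w_0\in(0,1)$. For $w\ge w_0$, we call $F$ *$w$-bounded* if
$$\binom pu\binom qv\,w^{p+q-u-v}\,w_0^r\,\big\|F[\xi^u,\eta^v]\big\|\le1\tag{5}$$
for all $u,v$ and all unit vectors $\xi,\eta$. When $u+v\ge1$, we require (5) for every flattening. When $u=v=0$, we require it for the proper flattenings and for the map $F$ itself.

**Lemma 3 (Stability).** *Let $F'$ be $F$ with one output leg declared external. For $1\le m'\le m$ and $\psi\in\mathcal I\otimes S_{p+m}$,*
$$|(F_{m'}\otimes I)\psi-F_m\psi|\le\frac{2q}{\sqrt{m'}}\,\nu_{m'}(F')\,|\psi| .$$
*If $q=0$, the left side vanishes.*

*Proof.* The vectors $\varphi_t=(F_t\otimes I)\psi$ are projections of one vector on decreasing subspaces, so their increments are orthogonal. Separate the permutations according to whether the last symmetrized slot receives an output of $F$. This gives
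$$\varphi_{t+1}=(1-a)\varphi_t+a\varphi',\qquad a=\frac q{q+t+1},$$
with $|\varphi_t|,|\varphi'|\le\nu_{m'}(F')|\psi|$. Sum the squared increments over $t\ge m'$. ∎

**Lemma 4 (Transposition).** *Let $F^{[j]}$ be obtained by turning all external inputs, and $j$ of the $p$ input legs, into external outputs. If $m\ge10(p+q+1)$, then*
$$\nu_m(F)^2\le\sum_{j<p}(p^2/m)^j\,\nu_{\lfloor m/3\rfloor}(F^{[j]})^2+(p^2/m)^p\|F\|^2 .$$

*Proof.* Take a unit vector $\varphi=(\varphi_\alpha)\in\mathcal O\otimes S_{q+m}$. For a $p$-subset $J$ of the $p+m$ slots, let $g_J$ be $(F^*\otimes I)\varphi$ with the created legs placed at $J$. Then $|F_m^*\varphi|^2$ is the average of $\langle g_J,g_{J'}\rangle$ over independent uniform $J,J'$. This inner product depends only on $j=|J\cap J'|$, and we call it $t_j$. The overlap $j$ has probability at most $(p^2/m)^j$, and $t_p\le\|F\|^2$.

For $j<p$, fix the common slots and split the others into two halves. Average $J\setminus J'$ over the first half and $J'\setminus J$ over the second. Let $Y_{\alpha a}$ be the components of the operators induced by $F^{[j]}$ on the halves. Here $\alpha$ indexes $\mathcal O$, and $a$ indexes $\mathcal I$ and the common slots. Then
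$$t_j=\sum_{a,\alpha,\beta}\big\langle(Y_{\alpha a}^*\otimes I)\varphi_\alpha,(I\otimes Y_{\beta a}^*)\varphi_\beta\big\rangle=\sum_{a,\alpha,\beta}\big\langle(I\otimes Y_{\beta a})\varphi_\alpha,(Y_{\alpha a}\otimes I)\varphi_\beta\big\rangle .$$
In each term, the symmetric tensor is viewed in the product of two symmetric spaces of the required sizes. By Cauchy–Schwarz, $|t_j|\le\nu_{\lfloor m/3\rfloor}(F^{[j]})^2$. ∎

**Lemma 5 (Three copies suffice).** *Let $(v_a)$ and $P$ be Hermitian operators on $\mathcal H$. On $\mathcal H^{\otimes3}$, let*
$$H=\sum_{i<j}\sum_a\big(v_a^{(i)}-v_a^{(j)}\big)^2+\sum_iP^{(i)} .$$
*Some unit $t\in\mathcal H$ satisfies $\sum_a|v_at-\langle t,v_at\rangle t|^2+\langle t,Pt\rangle\le\lambda_{\min}(H)/3$.*

*Proof.* Let $\Omega$ be a lowest eigenvector of $H$. Choose unit vectors $t_1,t_2,t_3$ maximizing $\mu=\operatorname{Re}\langle t_1\otimes t_2\otimes t_3,\Omega\rangle$, so that $\mu>0$.

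Perturb each $t_i$ in a direction $e_i\perp t_i$. By first-order optimality, replacing one factor $t_i$ by $e_i$ gives a vector orthogonal to $\Omega$. By second-order optimality, the three vectors with two replaced factors have total real inner product with $\Omega$ at most $\frac\mu2\sum_i|e_i|^2$.

Write $v_at_i=\theta_{ia}t_i+e_{ia}$ with $e_{ia}\perp t_i$, and apply these facts for each $a$:
$$\lambda_{\min}(H)\,\mu=\operatorname{Re}\langle H(t_1\otimes t_2\otimes t_3),\Omega\rangle\ge\mu\Big(\sum_{i<j}|\theta_i-\theta_j|^2+(2-1)\sum_{i,a}|e_{ia}|^2+\sum_i\langle t_i,Pt_i\rangle\Big).$$
One of the $t_i$ satisfies the claim. ∎

**Proposition 6 (Rounding).** *For all $A>0$ and $w_0\in(0,1)$ there is $C$ such that every $w_0$-bounded interaction of order $k\ge1$ without external legs satisfies*
$$\nu_{m_0}(F)\le Ck^C\qquad\text{whenever }m_0\ge e^{k/A}.$$

The trivial bound is $w_0^{-k}$, and no constant depends on $\dim W$.

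*Proof.* Constants depend only on $A$ and $w_0$. We may assume that $k$ is large, and $o(1)$ refers to $k\to\infty$. Let $B=2A\log(1/w_0)$, and define the score
$$\operatorname{sc}(F,m)=\nu_m(F)\,w_0^r\,(m/m_0)^B .$$
Let $\mathcal V(w)$ be its supremum over $1\le m\le m_0$ and over all $w$-bounded interactions of order at most $k$, on all spaces. By (5),
$$\operatorname{sc}(F,m)\le w^{-(p+q)}(m/m_0)^B,\tag{6}$$
so $\mathcal V(w)\le1$ for $w\ge1$. We will find a constant $\gamma\in(0,1)$ such that
$$\mathcal V(w)\le Ck^2\max\big\{1,\mathcal V(w/\sqrt{1-\gamma})\big\}.\tag{7}$$
Iterating (7) a bounded number of times from $w_0$ proves the proposition. To prove (7), we may assume $\mathcal V:=\mathcal V(w)>2w_0^{-2}$.

*Step 1: a nearly extremal interaction.* Take $(F,m)$ with score at least $\mathcal V/2$. Passing to the adjoint if needed, assume $p\ge q$. By (6), we have $p\ge2$ and $m\ge\sqrt{m_0}$. In particular, $k^2/m=o(1)$.

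Making legs external preserves the inequalities (5), because $w_0\le w$. For $j<p$, the map $F^{[j]}$ is either $F$ or a proper flattening of it, so it is $w$-bounded. Lemma 4, together with $w_0^r\|F\|\le w_0^{-2p}$, gives
$$\mathcal V/2\le4^B\operatorname{sc}(F^{[0]},\lfloor m/3\rfloor)+o(1)\mathcal V .$$
Replace $(F,m)$ by $(F^{[0]},\lfloor m/3\rfloor)$. Now $F$ has no external input, and its score is at least $c\mathcal V$.

Put $X=F/\nu_m(F)$. Let $Y$ be $X$ with one input leg declared an external input. Let $T$ be $X$ with that leg turned into an external output. Before normalization these interactions are $w$-bounded, so their scores are at most $\mathcal V$. Hence $X$, $Y$ and $T$ have $\nu_{m'}\le C$ for $m'\ge m/10$. The same holds if one further leg is declared external, on the side where it already is.

*Step 2: operators that barely depend on the slots used.* On $S_h$, write $T_a$ for the components of the operator induced by $T$, so that $Y(e_a\otimes t)=T_at$ for an orthonormal basis $(e_a)$ of $W$. With the induced operators, define
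$$Q=X^*X,\qquad N_{ab}=T_a^*T_b,\qquad N=Y^*Y=\sum_{a,b}e_ae_b^*\otimes N_{ab}.$$
The map $\mathbf N:t\mapsto(N_{ab}t)_{a,b}$ equals $(Y^*\otimes I)T$.

Let $n=p+m$. Each of $Q$, $N$ and $\mathbf N$ is a product of two bounded operators covered by Lemma 3 and Step 1. Applying that lemma to each factor gives the following fact.

> **(S)** Let $n/7\le h'\le h\le n$. On a unit vector that is symmetric in $h$ slots, applying $Q$, $N$ or $\mathbf N$ through $h'$ of these slots differs by $o(1)$ from applying it through all $h$.

*Step 3: rounding.* Choose a unit $\psi\in S_n$ with $Q\psi=\psi$, and three disjoint groups of $h=\lfloor n/3\rfloor$ slots. Apply Lemma 5 on $\mathcal H=S_h$ with
$$P=(Q-I)^2,\qquad v_{ab}=\tfrac12\big((1+i)N_{ab}+(1-i)N_{ba}\big).$$
The $v_{ab}$ are Hermitian, and are related to the $N_{ab}$ by a unitary change of indices. By (S), $\langle\psi,H\psi\rangle=o(1)$, so $\lambda_{\min}(H)=o(1)$. We obtain a unit $t\in S_h$ such that, with $\Theta_{ab}=\langle t,N_{ab}t\rangle$,
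$$|Qt-t|=o(1),\qquad\sum_{a,b}|(N_{ab}-\Theta_{ab})t|^2=o(1).\tag{8}$$
The matrix $\Theta$ is positive semidefinite, and $\operatorname{tr}\Theta=|Tt|^2\le C$.

*Step 4: one direction occupies a constant fraction of the slots.* Write $t=\sum_b e_b\otimes t_b$ along its first slot, and split the other slots into two halves. Let $D^{(i)}_{ab}$ be $N_{ab}-\Theta_{ab}$ acting on half $i$, and let $Z_i=\sum_{a,b}e_ae_b^*\otimes D^{(i)}_{ab}$. By (S), $|Z_1t-Z_2t|=o(1)$. Operators on different halves commute, so
$$\langle Z_1t,Z_2t\rangle=\sum_{a,b,c}\big\langle D^{(2)}_{ca}t_b,D^{(1)}_{ba}t_c\big\rangle,\qquad|\langle Z_1t,Z_2t\rangle|\le\prod_{i=1,2}\Big(\sum_{a,b}|D^{(i)}_{ab}t|^2\Big)^{1/2}.$$
The right side is $o(1)$ by (8) and (S). Therefore $|Z_1t|=o(1)$.

Symmetrizing $(Y\otimes I)t$ gives $Xt$. Hence
$$\langle t,(\Theta\otimes I)t\rangle=|(Y\otimes I)t|^2-o(1)\ge|Xt|^2-o(1)\ge\tfrac12 .$$
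Since $\operatorname{tr}\Theta\le C$, some unit $\theta\in W$ satisfies $|(\theta^*\otimes I)t|^2\ge2\gamma$, for a constant $\gamma>0$.

Decompose $S_h$ orthogonally according to the number $z$ of slots along $\theta$, the other slots lying in $\theta^\perp$. Under $t$, the mean of $z/h$ is at least $2\gamma$. The projection $t'$ of $t$ on $\{z\ge\gamma h\}$ thus has $|t'|^2\ge\gamma$. By (8), $|\langle Xt',Xt\rangle|\ge\gamma-o(1)$, and so
$$|Xt'|\ge\gamma/2.\tag{9}$$

*Step 5: contracting that direction.* Split $F$ into at most $(k+1)^2$ pieces, according to the numbers $u$ of input legs and $v$ of output legs along $\theta$. Each piece shifts $z$ by a fixed amount, so it suffices to bound it for each fixed $z\ge\gamma h$.

Let $\tau=z/h$ and $\sigma=\max(1-\tau,w_0^2)$. Let $\chi$ be the hypergeometric probability that $p$ given slots contain $u$ of the $z$ copies of $\theta$. Let $\chi'$ be its analogue on the output side. Since $k^2/h=o(1)$,
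$$\chi\le2\tbinom pu\tau^u\sigma^{p-u},\qquad\chi'\le2\tbinom qv\tau^v\sigma^{q-v}.$$
Expand both symmetric tensors over the positions of $\theta$. The norm of the piece, when it is non-zero, equals
$$\Big(\chi\chi'\tbinom pu\tbinom qv\Big)^{1/2}\,\nu_{m''}\big(F[\theta^u,\theta^v]|_{\theta^\perp}\big),\qquad m''=h-z-(p-u).$$
If $1-\tau<w_0^2$, this is at most $2w_0^{-r}$ by (5). Otherwise $cm\le m''\le m$, and it is at most $2\nu_{m''}(\tilde F)$, where
$$\tilde F=\tbinom pu\tbinom qv\,\tau^{(u+v)/2}(1-\tau)^{(p+q-u-v)/2}\,F[\theta^u,\theta^v]|_{\theta^\perp}.$$

We claim that $\tilde F$ is $w/\sqrt{1-\tau}$-bounded. Contract $u'$ further inputs and $v'$ further outputs against unit vectors $\xi,\eta\perp\theta$. The weighted tensor in (5) for $\tilde F$ is then a Fourier coefficient in $(\varphi,\varphi')$, restricted to $\theta^\perp$, of the weighted tensor in (5) for $F$ with indices $(u+u',v+v')$ and unit vectors
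$$\sqrt\tau e^{i\varphi}\theta+\sqrt{1-\tau}\,\xi,\qquad\sqrt\tau e^{i\varphi'}\theta+\sqrt{1-\tau}\,\eta .$$
This uses $\binom pu\binom{p-u}{u'}=\binom p{u+u'}\binom{u+u'}u$, and proves the claim.

Since $\tau\ge\gamma$, we get $\operatorname{sc}(\tilde F,m'')\le\mathcal V(w/\sqrt{1-\gamma})$. Sum over the pieces, use (9), and multiply by $w_0^r(m/m_0)^B$. This gives (7). ∎

We now apply the proposition to cumulants. Let $b_{l,K}$ be the supremum of $\|\nabla^{l-K}\Psi_T\|$ over symmetric $l$-tensors with $|T|=1$.

**Lemma 7 (Appell bound).** *For all $r<1$ and $A>0$ there are $s_0,l_0,C$ such that every centered log-concave $\rho$ with $\pi_{s_0}\le1$ satisfies*
$$b_{l,K}^2\le Cr^{-2K}\qquad\text{for }l\ge l_0,\ K=\lceil A\log l\rceil .$$

*Proof.* Fix $r_1\in(r,1)$, and use Lemma 2 with radius $r_1$. For $u+v\ge1$ and $j=p+q-u-v$, apply Cauchy's formula on the unit bidisc to
$$(z,z')\mapsto\nabla^j\Lambda\big(r_1(z\xi+z'\bar\eta)\big)-\nabla^j\Lambda(0).$$
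It gives
$$\tbinom pu\tbinom qv\,r_1^{p+q}\,\big|F_{qp}[\xi^u,\eta^v]\big|\le\frac{C^{j+1}j!}{(p-u)!\,(q-v)!}\le C(2C)^j.$$
The Euclidean norm dominates every flattening, and the second part of Lemma 2 covers $u=v=0$. So for $p,q\ge1$, the interactions $r_1^{p+q}F_{qp}/C$ are $w_0$-bounded with $w_0=1/(2C)$.

Let $m=\lfloor(l-K)/K\rfloor$. For large $l$ we have $m\ge e^{2K/(5A)}$. Proposition 6 gives, for $p,q\le K$,
$$\nu_m(F_{qp})\le C(p+q)^Cr_1^{-(p+q)} .$$

Now $\|\nabla^{l-K}\Psi_T\|^2=\langle T,(G_{KK}\otimes I)T\rangle$. By (4), $G_{KK}$ is a sum of symmetrized tensor products of at most $K$ factors $F_{qp}$. Give each factor its own $m$ spectator slots. Since $T$ is symmetric, each product is bounded by the product of the norms $\nu_m$. Summing as in (4),
$$b_{l,K}^2\le r^{-2K}\exp\Big(\sum_{p,q\ge1}C(p+q)^C(r/r_1)^{p+q}\Big).\qquad∎$$

### A.3 Symmetric Divergence Equations

Call $\rho=e^{-V}dx$ *regular* if $V$ is smooth, $\nabla^2V\succeq\kappa I$ for some $\kappa>0$, and $V(x)=c|x|^2+\text{const}$ outside a compact set. Its $L^2$ and $H^1$ norms are then equivalent to Gaussian ones. Let $E_l$ and $E_l^1$ be the closures of $\{\nabla^lf:f\text{ polynomial}\}$ in $L^2(\rho)$ and in $H^1(\rho)$.

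**Lemma 8.** *Let $\rho$ be regular. For every $w\in E_l$ there is $Rw\in E^1_{l+1}$ such that*
$$\langle w-\mathbb Ew,g\rangle=\langle Rw,\nabla g\rangle\quad(g\in E_l^1),\qquad\|\nabla Rw\|^2+\kappa\|Rw\|^2\le\|w-\mathbb Ew\|^2 .$$

*Proof.* Put $j=l+1$. Let $\mathcal U$ be the $H^1$-closure of the fields
$$y=u+b,\qquad u=\nabla^jf,\qquad b=\nabla\varphi-\operatorname{Sym}\nabla\varphi,$$
where $f$ is a polynomial and $\varphi$ is a polynomial field of symmetric $l$-tensors. Note that $u=\operatorname{Sym}y$. Let $\nabla^*y=\sum_a(\partial_aV-\partial_a)y_{a,\cdot}$. Integration by parts gives Bochner's identity
$$\|\nabla^*y\|^2=\langle\nabla y,\tau\nabla y\rangle+\mathbb E\sum_{a,a'}\partial_{aa'}V\,\langle y_{a,\cdot},y_{a',\cdot}\rangle,$$
where $\tau$ swaps the first two indices of $\nabla y$. In particular, $\nabla^*:H^1\to L^2$ is bounded.

*Coercivity.* The tensor $\nabla u$ is symmetric and $\operatorname{Sym}\nabla b=0$, so the first term has no cross terms. Number the indices $0,\dots,j$. Let $S_{ii'}$ be $\nabla^2\varphi$ with its two derivative indices placed at $\{i,i'\}$. Then
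$$\nabla b=S_{01}-\frac1j\sum_{i\ne0}S_{0i},\qquad\tau\nabla b=S_{01}-\frac1j\sum_{i\ne1}S_{1i}.$$
Let $g_2,g_1,g_0$ be the pointwise inner products of two such tensors whose pairs share two, one or zero indices. Expanding,
$$|\nabla b|^2=\frac{j-1}j(g_2-g_1),\qquad\langle\nabla b,\tau\nabla b\rangle=\frac{j-1}{j^2}\big[(g_2-g_1)+(j-2)(g_2-2g_1+g_0)\big].$$
For $j=1$ we have $b=0$, and for $j=2$ the last term is absent. For $j\ge3$,
$$g_2-2g_1+g_0=\tfrac14|S_{01}+S_{23}-S_{02}-S_{13}|^2\ge0 .$$
Therefore, on $\mathcal U$,
$$\|\nabla^*y\|^2\ge\|\nabla u\|^2+\tfrac1j\|\nabla b\|^2+\kappa\|y\|^2.\tag{10}$$

*Surjectivity.* We claim that $(y,a)\mapsto\nabla^*y+a$, with $y\in\mathcal U$ and $a$ constant, is onto the square-integrable fields of symmetric $l$-tensors. Its range is closed by (10).

Suppose first that $V$ is quadratic. Then the range is graded by Hermite degree, so it suffices to consider a polynomial field $v$ orthogonal to it. Testing with $\varphi=v$ shows that $\nabla v$ is symmetric. Thus $v=\nabla^lf$ for a polynomial $f$. Testing with this $f$ gives $\nabla v=0$, and testing with constants gives $v=0$.

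For general $V$, use the potentials $(1-t)c|x|^2+tV$. They define equivalent norms and a norm-continuous family of operators, which are uniformly bounded below by (10). The method of continuity (Gilbarg and Trudinger, 2001, Theorem 5.2) proves the claim.

Now solve $\nabla^*y=w-\mathbb Ew$ and set $Rw=\operatorname{Sym}y$. The identity holds because $\nabla g$ is symmetric, and the inequality follows from (10). ∎

### A.4 Proof of Theorem 1

**Lemma 9.** *For every $\beta>1$ and all $s$ large enough in terms of $\beta$, the following holds. Let $\rho$ be regular with $\pi_s\le1$, let $i_0\in\{0,1\}$, and let $u\in E_{i_0}$ be orthogonal to $\nabla^{i_0}\mathcal P_s$. Then $\|Ru\|\le\beta\|u\|$.*

*Proof.* Fix $r\in(1/\beta,1)$ and $A=3/\log(\beta r)$. Take $s$ large enough that Lemma 7 applies to all $l>s$ and that $(1+1/s)^2\le\beta r$. The quantities $b_{l,K}$ are translation invariant, so $\rho$ need not be centered.

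Suppose that $\|Ru\|>\beta\|u\|$. Define $u_{i_0}=u$ and $u_{l+1}=Ru_l$, and set
$$m_l=\mathbb Eu_l,\qquad a_l=\|u_l\|^2,\qquad\alpha_l=a_l-|m_l|^2,\qquad\delta_l=\frac{|m_l|^2}{a_l},\qquad\omega_l=\frac{\alpha_l}{a_{l+1}}.$$
By Lemma 8 and (2), $\langle m_l,T\rangle=\langle u_i,\nabla^i\Psi_T\rangle$ for every symmetric $l$-tensor $T$ and $i_0\le i\le l$. Hence
$$m_l=0\quad(l\le s),\qquad|m_l|^2\le b_{l,K}^2\,a_{l-K}.\tag{11}$$

For $l>i_0$ we have $\alpha_l=\langle u_{l+1},\nabla u_l\rangle$, so $\alpha_l^2\le a_{l+1}(\alpha_{l-1}-\kappa a_l)$. As long as $\alpha_l>0$, it follows that $a_{l+1}>0$ and
$$0<\omega_l\le\frac{\omega_{l-1}-\kappa}{1-\delta_l}.\tag{12}$$

We show by induction that $\delta_l\le l^{-2}$ for all $l>s$. Assume this below $l$. We have $\omega_{i_0}<\beta^{-2}$ and $\prod_{i>s}(1-i^{-2})^{-1}=1+1/s$. Thus (12) gives $\omega_i\le(1+1/s)\beta^{-2}$ for $i<l$, and
$$a_i\le(1+1/s)^2\beta^{-2}a_{i+1}\le(r/\beta)\,a_{i+1}.$$
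With $K=\lceil A\log l\rceil$, (11) and Lemma 7 yield
$$\delta_l\le Cr^{-2K}(r/\beta)^K\le Cl^{-3}\le l^{-2}$$
once $s$ is large. This completes the induction.

Now (12) gives $0<\omega_l\le(1+1/s)\beta^{-2}-(l-i_0)\kappa$ for all $l$, which is impossible. The threshold on $s$ did not depend on $\kappa$ or $d$. ∎

*Proof of Theorem 1.* Let $\beta^2=1+\varepsilon$. First let $\rho$ be regular, and rescale it so that $\pi_s=1$.

If $h\perp\mathcal P_s$, Lemma 9 gives $\langle h,f\rangle=\langle Rh,\nabla f\rangle\le\beta\|h\|\|\nabla f\|$. By duality, and after undoing the scaling,
$$\inf_{g\in\mathcal P_s}\|f-g\|^2\le\beta^2\pi_s\|\nabla f\|^2.\tag{13}$$

Next, let $\Pi_s$ be the projection on $\mathcal P_s$, modulo constants, for the Dirichlet form. For a polynomial $f$, let $h$ be $f-\Pi_sf$ centered. Then $\nabla h\perp\nabla\mathcal P_s$, and in particular $\mathbb E\nabla h=0$. With $\pi_s=1$, Lemmas 8 and 9 give
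$$\|h\|^2=\langle Rh,\nabla h\rangle=\langle\nabla Rh,R\nabla h\rangle\le\|h\|\cdot\beta\|\nabla h\|.$$
Undoing the scaling,
$$\operatorname{Var}(f-\Pi_sf)\le\beta^2\pi_s\|\nabla f\|^2.\tag{14}$$

Every log-concave density is a limit, in all moments, of regular ones. Indeed, convolve it with a narrow Gaussian and multiply by a wide one. This gives a smooth potential $V_0$ with $\kappa I\preceq\nabla^2V_0\preceq cI$. Then mollify $\max(V_0,c|x|^2-t)$, with $t$ large.

For a fixed polynomial $f$, both sides of (13) and (14) depend continuously on finitely many moments, because the Gram matrices involved are non-degenerate. Both inequalities therefore hold for every log-concave $\rho$, and by density for every $f\in H^1(\rho)$.

Finally, let $\iota f=f-\mathbb Ef$, viewed as a map from the Dirichlet space to $L^2(\rho)$. Then $\mathcal L^{-1}=\iota\iota^*$ and $\mathcal L_s^{-1}=\iota\Pi_s\iota^*$. Their difference has norm $\|\iota(I-\Pi_s)\|^2$, which is at most $\beta^2\pi_s$ by (14). ∎

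### A.5 Proof of Theorem 2

Take $s=s(\varepsilon/2)$, so that $c_s\le C_P\le(2+\varepsilon/2)c_s$. The estimator does not depend on the basis, which we choose orthonormal in $L^2(\rho)$. By (1),
$$\mathbb E|\hat\Phi-I|^2\le C^sp_s^2/n .$$
After enlarging the constant in the sample size, Markov's inequality gives $\|\hat\Phi-I\|\le\varepsilon/20$ with probability at least $1-\delta$.

On this event, the empirical mean of $g^2$ is within a factor $1\pm\varepsilon/20$ of its expectation, for every $g\in\mathcal P_s$. Apply this to the functions $f-a$, with $a$ constant, and to the partial derivatives of $f$. All variances and energies on $\mathcal P_s$ are then preserved within the same factor. Since $1/\hat\lambda_1$ is the largest ratio of empirical variance to empirical energy, the claim follows. ∎

### A.6 Proof of Theorem 3

Fix $\varepsilon\in(0,1)$. Let $N=d-1$, $\ell=\frac14\log N$ and $s=\lfloor c_0\ell\rfloor$, where $c_0$ is a small universal constant. Since $c_s$ increases with $s$, it suffices to treat this degree. Limits are taken as $N\to\infty$.

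**Construction.** Choose two non-negative smooth bumps with disjoint supports in some interval $[0,L_\varepsilon]$, each satisfying $\int b'^2\le\varepsilon\int b^2$. Take a linear combination $b$ of them such that $g(x)=e^{U(x)/2}b(x-\ell)$ has mean zero and variance one under $\nu$. Then
$$\int g'^2d\nu=\int b'^2dx+\int\Big(\frac{U'^2}4-\frac{U''}2\Big)g^2d\nu\le\frac14+\varepsilon,\qquad|g|+|g''|\le C_\varepsilon N^{1/8}.$$
Let $X_1,\dots,X_N,\xi$ be independent with law $\nu$, and put $Z(x)=N^{-1/2}\sum_ig(x_i)$. Let $\rho$ be the law of $(X,2Z(X)+\varepsilon\xi)$. Up to a constant, its potential is
$$\sum_iU(x_i)+U\big((y-2Z(x))/\varepsilon\big).$$
Since $|U'|\le1$, its Hessian dominates the diagonal matrix with entries $U''(x_i)-2|g''(x_i)|/(\varepsilon\sqrt N)$ and a final zero. On the support of $g$ we have $U''\ge c_\varepsilon N^{-1/4}$, while the subtracted term is $O(N^{-3/8})$. So $\rho$ is log-concave for large $N$.

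The function $y+2Z(x)$ has variance at least $16$ and energy at most $2+4\varepsilon$. Hence
$$C_P(\rho)\ge8/(1+2\varepsilon).\tag{15}$$

**Polynomials see a product measure.** Let $G$ be an independent standard Gaussian. We claim that, uniformly over polynomials $f$ of degree at most $s$,
$$\mathbb Ef(X,Z(X))^2=(1+o(1))\,\mathbb Ef(X,G)^2.\tag{16}$$

A univariate polynomial of degree $s$ with unit norm in $L^2(\nu)$ is at most $C^s$ in modulus on $[0,s]$, by its Legendre expansion. By Chebyshev's growth bound, its square is at most $(C\ell/s)^{2s}\le e^{\ell/4}$ on the support of $g$, provided $c_0$ is small. Also $\int|g|\,d\nu\le\nu([\ell,\infty))^{1/2}\le e^{-\ell/2}$.

Let $w\in\mathbb C$ with $|w|=\sqrt{2s}$. Let $B$ be multiplication by $e^{wg/\sqrt N}$, compressed to univariate polynomials of degree at most $s$. The preceding bounds give $\|B-I\|\le2|w|N^{-9/16}$. Write $B=\mu(I+D)$ with $\mu=\int e^{wg/\sqrt N}d\nu$. Then
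$$\langle1,D1\rangle=0,\qquad\|D\|\le\eta:=5|w|N^{-9/16},\qquad\mu^Ne^{-w^2/2}=1+O(|w|^3N^{-3/8}).$$

Let $S$ act as $1$ on constants and as $\frac12$ on their orthogonal complement. A $2\times2$ block estimate gives $\|S(I+zD)S\|\le1+|z|^2\eta^2$ whenever $|z|\eta\le\frac1{10}$.

Let $\Pi$ be the projection on total degree at most $s$ in $L^2(\nu^{\otimes N})$. Its range is spanned by products of orthonormal polynomials with at most $s$ non-constant factors. The inverse of $S^{\otimes N}$ thus has norm at most $2^s$ there. It follows that
$$\|\Pi(I+zD)^{\otimes N}\Pi\|\le e\,4^s\qquad\text{for }|z|\le1/(\eta\sqrt N).$$
The Schwarz lemma gives $\|\Pi((I+D)^{\otimes N}-I)\Pi\|\le4^{s+1}\eta\sqrt N$. Therefore
$$\|\Pi(e^{wZ-w^2/2}-1)\Pi\|\le\Delta:=C\,4^s\sqrt s\,N^{-1/16}.$$

Let $(h_j)$ be the orthonormal Hermite polynomials, so that $e^{wz-w^2/2}=\sum_jh_j(z)w^j/\sqrt{j!}$. Cauchy's formula gives $\|\Pi h_j(Z)\Pi\|\le\Delta$ for $1\le j\le2s$.

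Write $f(x,z)=\sum_{j\le s}f_j(x)h_j(z)$, so that $\mathbb Ef(X,G)^2=\sum_j\|f_j\|^2$. By Gaussian hypercontractivity, the Hermite coefficients of $h_ih_j$ are at most $3^s$ for $i,j\le s$. The relative error in (16) is therefore at most $2s(s+1)3^s\Delta$. This tends to zero if $c_0$ is small, which proves (16).

**Conclusion.** Conditioning on $\xi$, (16) shows that second moments of polynomials of degree at most $s$ agree within a factor $1+o(1)$ under $\rho$ and under the law of $(X,2G+\varepsilon\xi)$. The same then holds for their variances and energies. The second law is a product measure with Poincaré constant at most $4+4\varepsilon^2$. Hence $c_s(\rho)\le4+4\varepsilon^2+o(1)$. Comparing with (15), and taking $\varepsilon$ small, proves the theorem. ∎
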